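# Constrained Pure Nash Equilibria on Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coordination games on tournaments, that is, on networks in which exactly one of any two players influences the other. Each of the $n$ players picks a colour from a personal subset of $m$ colours, and earns one unit for every predecessor of that colour plus an individual bonus. We show that a pure Nash equilibrium of such a game is determined by how many players pick each colour, and that a linear program recovers it from these numbers. So there are at most $(n+1)^{m-1}$ equilibria, and for fixed $m$ one can decide in polynomial time whether a partial colouring agrees with some or with all of them. The exponent is optimal for the number of equilibria. Under the Strong Exponential Time Hypothesis it is also optimal, up to an additive constant, for the running time. Finally, we consider unweighted games with bonuses on the orientations of any graph class defined by finitely many forbidden induced subgraphs. A structural criterion determines whether the two problems are polynomial for every fixed $m$, or NP- and coNP-complete already for three colours.

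## 1 Introduction

In a coordination game on a directed graph, every node selects a colour and is rewarded for agreeing with its predecessors. Such a game can have no pure Nash equilibrium (NE), or exponentially many. Simon and Wojtczak (2017) asked how hard it is to tell whether prescribed choices of some players occur in at least one NE (the ∃NE problem), or in every NE (the ∀NE problem). Both problems are intractable even on unweighted acyclic graphs.

One of their tractable cases is dense. On an unweighted complete graph without bonuses, every NE comes from a single ranking of the colours, so there are at most $m!$ candidates. The reason is that all players observe the same population, apart from themselves.

We ask what happens when only one of the two edges between each pair of players is kept. The graph is then a *tournament*. It describes a group in which everybody knows everybody, but each relationship has a leader and a follower. Different players may now observe unrelated parts of the population. There is in general no potential function, and an equilibrium need not exist. Every acyclic graph is a subgraph of a tournament, so one might expect the known hardness results to carry over.

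They do not. For a fixed number of colours, all equilibria on a tournament can be listed in polynomial time. A tournament is half of a complete graph plus a skew-symmetric remainder. Once the market share of each colour is fixed, the first part turns into a bonus and the second into a zero-sum game. No player observes itself, and this makes any equilibrium with these shares a *strict* equilibrium of the zero-sum game, hence its only one.

We then determine how far this result extends. The number of colours has to appear in the exponent, under standard assumptions. Deleting a matching from the tournament makes ∃NE NP-complete for two colours. More generally, we classify the orientations of all graph classes with finitely many forbidden induced subgraphs. Unless P = NP, the tractable classes are exactly those obtained from graphs of bounded treewidth by substituting tournaments for nodes, with the large tournaments kept in bounded clusters that have boundedly many neighbours.

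**Related work.** The other tractable cases of Simon and Wojtczak (2017) include simple cycles, unweighted acyclic graphs of out-degree at most one, and two colours with monochromatic queries. Apt, Simon and Wojtczak (2022) compute equilibria on several sparse classes and prove that existence is NP-complete in general. Algorithms for graphical games based on treewidth are due to Gottlob, Greco and Scarcello (2005) and, with constraints, Greco and Scarcello (2009). Jiang and Safari (2010) characterise the tractable classes of bounded in-degree. These results do not cover tournaments. In graph theory, Bai and Yan (2026) give polynomial algorithms for splitting a semicomplete digraph into two parts with fixed minimum degrees. Our degree conditions differ from node to node and are unbounded.

Our algorithm builds on known ideas. Enumerating market shares is standard for anonymous games, which include the games on complete graphs (Brandt, Fischer and Holzer 2009). Zero-sum polymatrix games can be solved by linear programming (Daskalakis and Papadimitriou 2009; Cai et al. 2016), and our program has the same form. Rank-one bimatrix games have been solved through parametrised zero-sum games (Adsul et al. 2021). The proof of Lemma 2 is a monotonicity argument in the style of Rosen (1965).

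## 2 Background

We use the model of Simon and Wojtczak (2017). Let $M$ be a set of $m$ ***colours*** and let $G=(V,E)$ be a directed graph on $n$ nodes without loops. Each edge $j\to i$ has a rational weight $w_{j\to i}\ge 0$, and $w_{j\to i}=0$ for non-edges. Node $i$ has a nonempty set $C(i)\subseteq M$ and an integer ***bonus*** $\beta(i,c)$ for each colour. Numbers are written in binary.

A ***joint strategy*** $s$ selects $s(i)\in C(i)$ for every $i$. The payoff of $i$ for colour $c$ is
$$p_i(c,s_{-i})=\beta(i,c)+\sum_{j\ne i:\ s(j)=c}w_{j\to i}.$$
We call $s$ a ***Nash equilibrium*** if each $s(i)$ maximises this payoff over $C(i)$. Graphs are unweighted, meaning that all edges have weight 1, unless we say otherwise. The ***share*** $\ell_c(s)$ is the number of nodes that pick $c$.

A ***query*** prescribes colours for some nodes. It is a ***singleton*** query if it concerns one node. The problem ∃NE asks whether some NE agrees with a given query, and ∀NE asks whether every NE does. They belong to NP and coNP, respectively.

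An ***orientation*** of an undirected graph gives every edge exactly one direction. A ***tournament*** is an orientation of a complete graph.

**Example 1.** Take three pairs of nodes $P_0,P_1,P_2$, with indices and colours modulo 3. There is one edge inside each pair, and all edges from $P_{i-1}$ to $P_i$ are present. The nodes of $P_i$ have colours $\{i,i+1\}$ and bonus 1 for $i+1$.

The head of the edge inside a pair has the same payoffs as its tail, plus 1 for the tail's colour. So in an NE each pair is monochromatic. Then $P_i$ picks $i+1$ exactly when $P_{i-1}$ does not pick $i$. This cannot hold for all three values of $i$, so the game has no NE. □

| Graph class | Colours | ∃NE | ∀NE |
|---|---|---|---|
| tournaments | fixed $m$ | $n^{m-1}\cdot\mathrm{poly}$ | $n^{m-1}\cdot\mathrm{poly}$ |
| tournaments, no bonuses | unbounded | NP-comp. | coNP-comp. |
| orientations of a tame class | fixed $m$ | P | P |
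| orientations of a finitely defined class that is not tame | 3 | NP-comp. (also for 2) | coNP-comp. |

*Table 1: Overview of the results for unweighted graphs. Tame and finitely defined classes are introduced in Section 5.*

## 3 Tournaments

We work in a slightly more general setting, which is needed in Section 5. A weighted graph is ***$k$-balanced*** if it comes with a partition $V_1,\dots,V_k$ of its nodes and numbers $\rho_{ab}=\rho_{ba}$, with all $\rho_{aa}>0$, such that
$$w_{i\to j}+w_{j\to i}=\rho_{ab}\qquad\text{for all distinct } i\in V_a,\ j\in V_b .$$
Tournaments and complete graphs are 1-balanced. So is any graph in which every pair of players divides one unit of influence between its two edges.

The ***share vector*** of $s$ consists of the numbers $\ell_{ac}=|\{i\in V_a: s(i)=c\}|$. A ***candidate*** is a vector of nonnegative integers $\ell_{ac}$ with $\sum_c\ell_{ac}=|V_a|$ for all $a$. There are at most $(n+1)^{k(m-1)}$ candidates.

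The following vectors and matrices are indexed by the pairs $(i,c)$ with $c\in C(i)$. Let $\Delta$ be the set of vectors $x\ge0$ with $\sum_c x_{ic}=1$ for all $i$. For a candidate $\ell$ and $i\in V_a$ put
$$f_{ic}=2\beta(i,c)+\sum_{b}\rho_{ab}\,\ell_{bc},\qquad
K_{(i,c),(j,d)}=\begin{cases}w_{j\to i}-w_{i\to j}&\text{if } c=d,\\ 0&\text{otherwise.}\end{cases}$$
The matrix $K$ is skew-symmetric. Let $\mathrm{LP}(\ell)$ be the following linear system in $x$ and $\lambda_1,\dots,\lambda_n$:
$$x\in\Delta,\qquad \lambda_i\ge (f+Kx)_{ic}\ \text{ for all }(i,c),\qquad \sum_i\lambda_i\le f\cdot x .$$

> **Algorithm 1:** Listing all NEs on a $k$-balanced graph.
>
> **Input:** A coordination game on a $k$-balanced graph.
> **Output:** All its Nash equilibria.
>
> For every candidate $\ell$:
> 1. Find a solution $(x,\lambda)$ of $\mathrm{LP}(\ell)$. If there is none, go to the next candidate.
> 2. If $x$ is the 0/1 vector of an NE with share vector $\ell$, output this NE.

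**Theorem 1.** *In a coordination game on a $k$-balanced graph, with arbitrary colour sets and bonuses, distinct NEs have distinct share vectors. Algorithm 1 lists all NEs by solving at most $(n+1)^{k(m-1)}$ linear programs of polynomial size. In particular, for every fixed $m$, the problems ∃NE and ∀NE on tournaments can be solved in polynomial time.*

The theorem is immediate from the next lemma.

**Lemma 1.** *Let $s$ be an NE with share vector $\ell$, and let $e\in\Delta$ be its 0/1 vector. Then $\mathrm{LP}(\ell)$ is feasible, and every solution has $x=e$.*

*Proof.* For $i\in V_a$ and $c\in C(i)$, the balance condition gives
$$\sum_b\rho_{ab}\ell_{bc}=\rho_{aa}e_{ic}+\sum_{j\neq i:\ s(j)=c}(w_{j\to i}+w_{i\to j}).$$
Therefore
$$(f+Ke)_{ic}=2p_i(c,s_{-i})+\rho_{aa}e_{ic}.$$
Since $s$ is an NE and $\rho_{aa}>0$, the colour $s(i)$ is the unique maximiser of the right-hand side. Hence $e$ is the unique maximiser of the function $x\mapsto x\cdot(f+Ke)$ on $\Delta$. By skew-symmetry $e\cdot Ke=0$, so the maximum equals $f\cdot e$.

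It follows that $x=e$ and $\lambda_i=(f+Ke)_{i,s(i)}$ solve $\mathrm{LP}(\ell)$. Now let $(x,\lambda)$ be any solution. Then
$$e\cdot(f+Kx)\le\sum_i\lambda_i\le f\cdot x.$$
As $e\cdot Kx=-x\cdot Ke$, this says that $x\cdot(f+Ke)\ge f\cdot e$. So $x=e$. □

Since the algorithm lists all equilibria, it also decides existence and uniqueness and finds an NE of maximum social welfare.

On tournaments, uniqueness has a quantitative form: equilibria with similar shares are similar.

**Lemma 2.** *Two NEs $s,s'$ of a game on a tournament differ in at most $\frac12\sum_c(\ell_c(s)-\ell_c(s'))^2$ nodes.*

*Proof.* Let $z_{ic}=[s(i)=c]-[s'(i)=c]$. Player $i$ weakly prefers $s(i)$ to $s'(i)$ against $s_{-i}$, and the reverse against $s'_{-i}$. Adding these two inequalities cancels the bonuses and gives $\sum_c z_{ic}\sum_j w_{j\to i}z_{jc}\ge0$. We sum over $i$. Every pair of nodes carries exactly one edge, so
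$$0\le\sum_c\sum_{i<j}z_{ic}z_{jc}=\frac12\sum_c\Big(\sum_i z_{ic}\Big)^2-\frac12\sum_{i,c}z_{ic}^2 .$$
The subtracted term is the number of nodes in which $s$ and $s'$ differ. □

## 4 Tournaments with Many Colours

We now show that no analogue of the $m!$ bound holds for tournaments, even without bonuses. First, small bonuses can be eliminated.

**Lemma 3.** *A game on a tournament with bonuses in $[-B,B]$ can be turned into a game on a tournament without bonuses by adding $2Bm$ nodes with one colour each. The NEs, restricted to the old nodes, are unchanged.*

*Proof.* For each colour $c$ add $2B$ nodes with colour set $\{c\}$. For each old node $i$, let exactly $\beta(i,c)+B$ of them point to $i$, and let $i$ point to the others. Orient the edges among the new nodes arbitrarily and drop the bonuses. All payoffs of old nodes increase by $B$. □

For $\mu\ge2$ and $R\ge0$ we define a game $\mathcal T(\mu,R)$ with colours $0,\dots,\mu-1$. It is inspired by Example 2 of Simon and Wojtczak (2017), which has one player for every two colours.

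For all colours $c<d$ and all integers $j\in[-R,R]$ there is a pair of nodes, named $(c,d,j)$. Both nodes have colour set $\{c,d\}$, bonus 0 for $c$ and bonus $\mu j$ for $d$. There is one edge inside each pair. The four edges between any two pairs form a directed 4-cycle. So the graph is a tournament, and each node has exactly one predecessor in every other pair.

Call $a\in\mathbb Z^\mu$ ***admissible*** if $\sum_c a_c=0$ and $|a_c-a_d|\le R$ for all $c,d$. Let $s_a$ be the joint strategy in which both nodes of $(c,d,j)$ pick $c$ if $j<a_c-a_d$, and both pick $d$ otherwise. Put $Z=(\mu-1)R$.

**Proposition 1.** *For every admissible $a$, the joint strategy $s_a$ is an NE of $\mathcal T(\mu,R)$, and $\ell_c(s_a)=2(Z+\mu a_c+c)$.*

*Proof.* Among the pairs with colour set $\{c,d\}$, the number that pick $c$ is $R+a_c-a_d$ if $d>c$, and $R+a_c-a_d+1$ if $d<c$. So $y_c=Z+\mu a_c+c$ pairs pick $c$ in total. For a pair $(c,d,j)$ let
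$$\delta=y_c-y_d-\mu j=\mu(a_c-a_d-j)-(d-c).$$
If the pair picks $c$, then $\delta\ge1$. Its nodes earn at least $y_c-1$ and would earn $y_d+\mu j$ by deviating. If it picks $d$, then $\delta\le-1$. Its nodes earn at least $y_d-1+\mu j$ and would earn $y_c$ by deviating. Neither deviation is profitable. □

**Theorem 2.** *For every fixed $m\ge2$ there are games without bonuses on arbitrarily large tournaments that have $\Omega(n^{m-1})$ NEs.*

*Proof.* Lemma 3 turns $\mathcal T(m,R)$ into a game without bonuses on $O(R)$ nodes. Any integers $a_1,\dots,a_{m-1}\in[0,R/m]$ extend to an admissible vector, and different vectors give different shares. □

By Lemma 2, every NE of $\mathcal T(\mu,R)$ with shares in the appropriate range is close to some $s_a$. So the shares can serve as selectors in a reduction from Dominating Set. This gives the following theorem, which is proved in the appendix.

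**Theorem 3.** *Consider singleton queries on tournaments without bonuses.*

*(a) If $m$ is part of the input, then ∃NE is NP-complete and ∀NE is coNP-complete.*

*(b) For fixed $m\ge6$ and $\varepsilon>0$, neither problem can be solved in time $O(n^{m-3-\varepsilon})$, unless the Strong Exponential Time Hypothesis fails.*

## 5 Orientations of Hereditary Classes

We now ask which undirected graphs, besides complete ones, are tractable however their edges are oriented. Games in this section are unweighted and may have bonuses.

A class $\mathcal C$ of undirected graphs is ***hereditary*** if it is closed under induced subgraphs. It is ***finitely defined*** if it consists of all graphs with no induced subgraph in some finite set $\mathcal F$.

Two nodes are ***twins*** if they have the same closed neighbourhood. Twin classes are cliques, and two classes are joined by all possible edges or by none. The ***quotient*** of a graph is obtained by keeping one node from each class. We call $\mathcal C$ ***tame*** if there is a number $t$ such that every graph in $\mathcal C$ satisfies the following.

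- **(T1)** Its quotient has treewidth at most $t$.
- **(T2)** Every connected set of twin classes, each having at least $t$ nodes, comprises together with its neighbouring classes at most $t$ classes.

**Theorem 4.** *If $\mathcal C$ is tame, then for every fixed $m$ the problems ∃NE and ∀NE on orientations of graphs in $\mathcal C$ can be solved in polynomial time.*

*Proof.* A ∀NE query reduces to at most $nm$ singleton ∃NE queries, so we consider ∃NE.

A *block* is the union of a maximal connected set of twin classes with at least $t$ nodes each. Nodes outside blocks are *small*. By (T2), a block $B$ consists of at most $t$ classes and has at most $t^2$ outside neighbours, all of them small. The orientation of $B$ is $k$-balanced for some $k\le t$, with the twin classes as parts.

Define the *table* of $B$ as the set of colourings of $B$ and its neighbours in which all nodes of $B$ play best responses. It can be computed in polynomial time. For each of the at most $m^{t^2}$ colourings of the neighbours, we add their influence to the bonuses and run Algorithm 1 on $B$.

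Contract each block to one node. By (T1), the resulting graph has a tree decomposition with bags of size at most $t(t+1)$. We run dynamic programming on a nice decomposition in which each edge is introduced once. A state assigns a table entry to each block in the bag. To each small node in the bag it assigns a colour and $m$ counters, which record the colours of its predecessors along the edges introduced so far. Only colours and entries that agree with the query are allowed. The transitions are as follows.

- An edge between small nodes updates a counter of its head.
- An edge between a small node $i$ and a block $B$ requires the entry of $B$ to agree with the colour of $i$. It adds the predecessors of $i$ in $B$ to the counters of $i$.
- At a join, colours and entries must agree, and counters are added.
- When a small node is forgotten its counters are complete, and we check that it plays a best response.

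The accepting computations correspond to the NEs that agree with the query. Each bag has polynomially many states. □

We call $\mathcal C$ ***hard*** if both of the following hold on orientations of its graphs:

- with two colours, ∃NE is NP-complete;
- with three colours and singleton queries, ∃NE is NP-complete and ∀NE is coNP-complete.

**Theorem 5.** *Let $\mathcal C$ be a hereditary class that is finitely defined or has bounded independence number. If $\mathcal C$ is not tame, then it is hard.*

The proof uses seven families of graphs. In families 1–6, the $n$-th graph has nodes $u_1,\dots,u_n$ and $v_1,\dots,v_n$, joined as follows.

| Family | The $u_i$ form | The $v_j$ form | $u_i$ is adjacent to $v_j$ |
|---|---|---|---|
| 1 | an independent set | an independent set | always |
| 2 | a clique | an independent set | always |
| 3 | a clique | an independent set | iff $i=j$ |
| 4 | a clique | a clique | iff $i=j$ |
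| 5 | a clique | a clique | iff $i\ne j$ |
| 6 | a clique | a clique | iff $i\le j$ |

The $n$-th graph of family 7 is a sequence of $n$ cliques of size $n$, called layers, in which consecutive layers are completely joined. A ***tripod*** is a forest in which every component has at most three leaves. The next three lemmas are proved in the appendix.

**Lemma 4.** *A hereditary class that contains all graphs of one of the seven families is hard.*

**Lemma 5.** *If a hereditary class misses a graph from each of the seven families, then its quotients have bounded clique number, and (T2) holds for all sufficiently large $t$.*

**Lemma 6.** *If a finite set $\mathcal F$ contains no tripod, or no line graph of a tripod, then the class defined by forbidding $\mathcal F$ is hard.*

*Proof of Theorem 5.* Suppose that neither Lemma 4 nor Lemma 6 applies to $\mathcal C$. We show that $\mathcal C$ is tame. By Lemma 5, only (T1) remains to be checked. The quotients belong to $\mathcal C$ and have bounded clique number. If the independence number is bounded too, they have bounded size by Ramsey's theorem.

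Otherwise $\mathcal C$ is finitely defined. The quotients then exclude, as induced subgraphs, a complete graph, a complete bipartite graph (family 1), a tripod and the line graph of a tripod. Lozin and Razgon (2022, Theorem 4) proved that excluding one graph of each of these four kinds bounds the treewidth. □

Family 5 consists of complete graphs with a perfect matching removed. So the algorithm for tournaments does not survive the deletion of a matching, unless P = NP. We also obtain the following.

**Corollary 1.** *The class of graphs with no induced copy of $H$ is tame if $H$ is an induced subgraph of the three-node path, and hard otherwise.*

*Proof.* In the first case the graphs are disjoint unions of cliques. In the second, if $H$ has a cycle then Lemma 6 applies. In family 5, any three nodes span at least two edges and any four span at least four. So the only forests induced in that family are induced subgraphs of the three-node path. If $H$ is any other forest, Lemma 4 applies. □

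## 6 Conclusions

On a tournament, the market shares of an equilibrium determine the choice of every player. For a fixed number of colours this makes the whole equilibrium set computable in polynomial time, although the graph is dense and its orientation is arbitrary. Among orientations of finitely defined classes, this property and bounded treewidth account for all tractable cases, unless P = NP.

Several questions remain. The reductions behind Theorem 5 use bonuses, and we have not determined whether the criterion changes without them. Theorem 5 also leaves open the hereditary classes that are not finitely defined and have unbounded independence number. Finally, it would be interesting to recover an equilibrium from its shares by a purely combinatorial algorithm.

# Appendix

## A Tests

In a dense graph we cannot add a node that observes some players and is unconnected to the rest. The following construction neutralises the unwanted edges.

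A ***test*** $(X,g,h,\theta)$ consists of a set of nodes, two distinct colours and an integer. A joint strategy ***passes*** it if
$$|\{i\in X:s(i)=g\}|-|\{i\in X:s(i)=h\}|\ge\theta .$$

To ***attach*** tests $(X_j,g_j,h_j,\theta_j)$, $j=1,\dots,r$, to a game, we add nodes $y_1,\dots,y_r$ in this order. The nodes *earlier* than $y_j$ are the old nodes and $y_1,\dots,y_{j-1}$, and $X_j$ must consist of earlier nodes.

Node $y_j$ has colour set $\{g_j,h_j\}$, bonus 0 for $g_j$ and bonus $\theta_j$ for $h_j$. It receives an edge from every node of $X_j$. If the graph class requires $y_j$ to be adjacent to another earlier node $i$, we add the edge $y_j\to i$ and decrease $\beta(i,g_j)$ by 1.

We call $y_j$ ***good*** if it picks $g_j$. A test ***guards*** $y_j$ if $y_j$ is good in every joint strategy that passes it.

**Lemma 7.**

*(a) A joint strategy in which all $y_j$ are good is an NE iff it passes all tests and restricts to an NE of the old game.*

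*(b) Suppose that each of $y_1,\dots,y_{r-1}$ is guarded by a later test. Then in every NE in which $y_r$ is good, all $y_j$ are good.*

*Proof.* When a test node is good, its edges to earlier nodes are cancelled exactly by the decreased bonuses. So if all test nodes are good, the old nodes have their old payoffs. Likewise, if $y_{j+1},\dots,y_r$ are good, then $g_j$ is a best response of $y_j$ iff test $j$ is passed. This gives (a).

For (b), use downward induction. If $y_{j+1},\dots,y_r$ are good in an NE, then tests $j+1,\dots,r$ are passed, and one of them guards $y_j$. □

In case (b), the singleton ∃NE query $y_r\mapsto g_r$ is equivalent to the query that all test nodes are good. The singleton ∀NE query $y_r\mapsto h_r$ is its negation.

## B Remaining proofs

### Proof of Theorem 3

Let $\Gamma$ be a graph with vertices $0,\dots,N-1$, and let $1\le\kappa\le N$. A vertex dominates itself and its neighbours. We reduce from the question whether $\Gamma$ has a dominating set of size at most $\kappa$. Put
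$$\mu=\kappa+2,\qquad L=2\mu^3,\qquad R=4\kappa LN,$$
and consider $\mathcal T(\mu,R)$.

For each vertex $u$ of $\Gamma$, let $X_u$ contain one node from every pair $(0,d,j)$, with the following exceptions. If $d\le\kappa$ and $v$ dominates $u$, then $X_u$ contains

- neither node of $(0,d,j)$ when $2vL\le j<(2v+1)L$;
- both nodes of $(0,d,j)$ when $(2v+1)L\le j<(2v+2)L$.

For an integer $z$, let $\tau_u(z)=L-|z-(2v+1)L|$ if $v=\lfloor z/(2L)\rfloor$ is a vertex that dominates $u$, and let $\tau_u(z)=0$ otherwise. Note that $\tau_u\ge0$.

Let $a$ be admissible with $a_0=0$. In $s_a$ exactly $Z$ pairs pick colour 0, namely the pairs $(0,d,j)$ with $j<-a_d$. So the number of nodes of $X_u$ that pick 0 in $s_a$ is
$$Z-\sum_{d=1}^{\kappa}\tau_u(-a_d).\tag{1}$$

We claim that $\Gamma$ has a dominating set of size at most $\kappa$ iff $\mathcal T(\mu,R)$ has an NE $s$ such that

1. $\ell_0(s)=2Z$;
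2. $|\ell_c(s)-2(Z+c)|\le\mu R$ for all $c$;
3. for every $u$, at most $Z-L$ nodes of $X_u$ pick 0.

(⇒) Let $v_1,\dots,v_\kappa$ dominate $\Gamma$, with repetitions allowed. Put $a_0=0$ and $a_d=-(2v_d+1)L$ for $1\le d\le\kappa$, and choose $a_{\kappa+1}$ so that the entries sum to 0. All $|a_c|$ are at most $R/2$, so $a$ is admissible. By Proposition 1 and (1), $s_a$ is an NE with the three properties.

(⇐) Put $\alpha_c=(\ell_c(s)-2(Z+c))/(2\mu)$. The number of nodes is $\sum_c2(Z+c)$, so $\sum_c\alpha_c=0$. Also $\alpha_0=0$ and $|\alpha_c|\le R/2$. Round each $\alpha_c$ up or down to an integer $a_c$ so that the sum remains 0. As $R/2$ is an integer, $a$ is admissible, and $a_0=0$.

Each share of $s$ differs from that of $s_a$ by less than $2\mu$. By Lemma 2, $s$ and $s_a$ differ in fewer than $2\mu^3=L$ nodes. Hence fewer than $Z$ nodes of $X_u$ pick 0 in $s_a$. By (1), $\tau_u(-a_d)>0$ for some $d\le\kappa$. So those numbers $\lfloor -a_d/(2L)\rfloor$, $1\le d\le\kappa$, that are vertices form a dominating set. This proves the claim.

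The three properties consist of $O(N)$ upper and lower bounds on the number of nodes in a set $X$ that pick a colour $c$. We introduce a new colour $\star$ and attach the following tests, keeping the graph a tournament.

- For an upper bound $\theta$, attach $(X,\star,c,-\theta)$.
- For a lower bound $\theta$, choose an old colour $c'\ne c$. Attach $(X,c,\star,\theta)$ with node $y$, then $(\{y\},c,c',1)$ with node $y'$, and then $(\{y'\},\star,c',0)$. The second test guards $y$ and the third guards $y'$.
- Finally, attach $(Y,\star,0,|Y|)$, where $Y$ is the set of earlier test nodes whose good colour is $\star$. This test guards all of them.

The guarding tests are passed whenever all test nodes are good. By Lemma 7, the last node picks $\star$ in some NE iff the dominating set exists.

The number of nodes and all bonuses are $O(\kappa^6N)$ in absolute value. Lemma 3 therefore gives an equivalent game without bonuses, with $n=O(\kappa^7N)$ nodes and $m=\kappa+3$ colours. Dominating Set is NP-complete (Garey and Johnson 1979), which proves (a).

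For (b) we may assume $\varepsilon\le1$. For fixed $\kappa=m-3\ge3$ the construction takes $O(N^2)$ time. An algorithm as in (b) would thus decide in time $O(N^{\kappa-\varepsilon})$ whether there is a dominating set of size $\kappa$. Pătraşcu and Williams (2010) showed that such an algorithm, for any $\kappa\ge3$ and $\varepsilon>0$, refutes the Strong Exponential Time Hypothesis. □

### Proof of Lemma 4

We reduce from Set Splitting, which is NP-complete (Garey and Johnson 1979). Given nonempty subsets of $\{x_1,\dots,x_N\}$, it asks for a colouring of the elements with 0 and 1 in which no given set is monochromatic.

In an oriented graph coloured with 0 and 1, the *surplus* of a node is the number of its predecessors of its own colour minus the number of its other predecessors. A *switch* is such a coloured graph in which no surplus is negative. Exchanging the two colours in a switch gives a switch again.

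In each family we place $N$ disjoint switches, and orient every edge between two of them from the earlier switch to the later one. We ensure that

(∗) every node has equally many neighbours of colours 0 and 1 in each earlier switch.

Give all these nodes the colour set $\{0,1\}$ and no bonuses. By (∗), the colours can be exchanged in each switch independently, and all $2^N$ results are NEs. We identify $x_i$ with a node of the $i$-th switch. Then every colouring of $x_1,\dots,x_N$ occurs in some NE.

For two colours, attach the tests $(X,1,0,2-|X|)$ and $(X,0,1,2-|X|)$ for each given set $X$. For three colours, attach $(X,\star,0,1-|X|)$ and $(X,\star,1,1-|X|)$ instead, followed by one last test $(Y,\star,0,|Y|)$ on the set $Y$ of all other test nodes. In both versions the two tests for $X$ are passed iff $X$ is not monochromatic. Lemma 7 gives the required reductions.

It remains to place the switches and test nodes so that they induce a subgraph of a member of the family. In families 1–6 the test nodes are $u$-nodes with fresh indices. The one exception is the last test of the three-colour version in family 1, whose node is a fresh $v$-node. In families 3–6 each $x_i$ is a $u$-node. There we describe the first switch, and the others are its copies on successive intervals of indices.

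*Families 1 and 2.* The $i$-th switch is the single node $v_i$.

*Family 3.* Take $v_1\to u_1\to u_2\leftarrow v_2$, with colours $0,0,1,1$ in this order.

*Families 4 and 5.* The nodes $u_1,u_2,v_1,v_2$ induce a 4-cycle. Give $u_1,u_2$ different colours, and give each $v_j$ the colour of its neighbour among them. Orient all edges away from $u_1$ and from the node opposite to it. Each of the other two nodes has one predecessor of each colour.

*Family 6.* Give colour 0 to $U_0=\{u_4,u_5,u_6\}$ and $W_0=\{v_7,v_8,v_9\}$. Give colour 1 to $U_1=\{u_{10},u_{11},u_{12}\}$ and $W_1=\{v_1,v_2,v_3\}$. Orient each triple as a directed triangle. The adjacent pairs of triples are $(U_0,U_1)$, $(U_0,W_0)$ and $(W_0,W_1)$. In each pair, direct a perfect matching from the first triple to the second, and the other six edges backwards. The surplus is then 1 on $U_0$ and 0 elsewhere.

In families 3–6, the $u$-nodes of a switch are split equally between the colours, and so are its $v$-nodes. A later node is adjacent to all or none of each of these two sets. So (∗) holds.

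*Family 7.* We define a switch with parameter $L$ on layers $1,\dots,L+2$. For $j\le L$, its part in layer $j$ consists of sets $D_j$ and $E_j$ of size $L$. The set $D_j$ has colour $j\bmod 2$, and $E_j$ has the other colour. In each of the last two layers it has $L$ nodes, all with the colour of $D_L$. The edges are oriented as follows.

- Inside layer $j\le L$, list the nodes alternately from $E_j$ and $D_j$, starting with $E_j$, and orient all edges forwards. Inside the last two layers, orient arbitrarily.
- For $j<L$, orient a $j$-regular bipartite graph from $D_j$ to $D_{j+1}$. Orient all other edges between these two layers towards layer $j$.
- Orient the remaining edges from $E_L$ to layer $L+1$, from layer $L+2$ to layer $L+1$, and from layer $L+1$ to $D_L$.

A node of $D_j$ gets surplus $-1$ from its own layer, $-(j-1)$ from the previous layer and $j$ from the next one, so 0 in total. A node of $E_j$ gets 0 from each layer. In layer $L+1$ the contributions of $E_L$ and of layer $L+2$ cancel. Edges inside the last two layers contribute positively. So this is a switch.

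Use the parameters $3N,3N-3,\dots,3$, in this order, with all switches starting in layer 1. The neighbours of a node in an earlier switch with parameter $L$ form a union of sets $D_j\cup E_j$ with $j\le L$. So (∗) holds. The nodes $x_i$ and all test nodes are taken in layer 1. □

### Proof of Lemma 5

In each family, every graph is an induced subgraph of the next. So there is an $n$ such that the class contains the $n$-th graph of none of the families.

We use the following consequence of Theorem 2 of Gravier et al. (2004). For every $p$, any sufficiently large collection of distinct sets contains sets $S_1,\dots,S_p$ for which there are distinct elements $v_1,\dots,v_p$ such that the relation $v_j\in S_i$ is one of $i=j$, $i\ne j$ and $i\le j$.

Suppose that a graph in the class has a very large clique $U$ of pairwise non-twin nodes. Their neighbourhoods outside $U$ are distinct. By the quoted result and Ramsey's theorem, there are $u_1,\dots,u_{2n}\in U$ and $v_1,\dots,v_{2n}\notin U$, joined in one of the three patterns, such that the $v_j$ form a clique or an independent set.

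If they form a clique, we obtain the $n$-th graph of family 4, 5 or 6. If they are independent and the pattern is $i=j$, we obtain that of family 3. In the remaining cases, $u_1,\dots,u_n,v_{n+1},\dots,v_{2n}$ induce that of family 2. Each outcome is a contradiction, so the quotients have bounded clique number.

Now consider a twin class with at least $n$ nodes. Its neighbourhood in the quotient has no independent set of size $n$, because of family 2. By Ramsey's theorem, its degree in the quotient is bounded. Because of family 7, no $n$ such classes induce a path. So a connected set of such classes has bounded degree and bounded diameter. Its size, together with its neighbours, is therefore bounded. This gives (T2) for all sufficiently large $t$. □

### Proof of Lemma 6

As in the reductions of Simon and Wojtczak (2017), we simulate a monotone circuit. Given an instance of Set Splitting, build a circuit with inputs $x_1,\dots,x_N$ and two outputs. Output $A$ is 1 iff every given set contains a 1. Output $B$ is 1 iff some given set contains only 1s. Use binary AND and OR gates, together with fan-out nodes that have one incoming and two outgoing edges. Inputs and gates have at most one outgoing edge.

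Give every node the colour set $\{0,1\}$. An OR gate has bonus 1 for colour 1, and an AND gate has bonus 1 for colour 0. The NEs are then exactly the computations of the circuit. So the query $A\mapsto1$, $B\mapsto0$ agrees with an NE iff the sets can be split.

For singleton queries, add a successor $A'$ of $A$ with colours $\{0,\star\}$ and a successor $B'$ of $B$ with colours $\{1,\star\}$. Add a common successor of $A'$ and $B'$ with colours $\{0,\star\}$ and bonus 2 for 0. This node picks $\star$ in some NE iff the sets can be split. Otherwise it picks 0 in every NE.

All degrees are at most 3. Let $r$ be the largest number of nodes of a graph in $\mathcal F$. Subdivide every edge $r$ times, giving the new nodes the colour set of the tail and no bonuses. In an NE they copy the tail, so the reductions remain valid. Every induced subgraph with at most $r$ nodes is now a tripod. If $\mathcal F$ contains no tripod, the underlying graph belongs to the class.

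If instead $\mathcal F$ contains no line graph of a tripod, we further replace each node of degree 3 by a triangle $z_1\to z_2$, $z_1\to z_3$, $z_2\to z_3$, with colour sets $\{0,1\}$.

- For a fan-out node, the incoming edge enters $z_1$, and the outgoing edges leave $z_2$ and $z_3$.
- For a gate, the incoming edges enter $z_1$ and $z_2$, and the outgoing edge leaves $z_3$. Both $z_2$ and $z_3$ receive the bonus of the gate.

In either case the triangle computes the same function as the node it replaces. Every component of an induced subgraph with at most $r$ nodes is now a path, or a triangle with at most one path hanging from each corner. Such a subgraph is the line graph of a tripod, so the underlying graph belongs to the class. □
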